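# A Greedy Proof of the VPN Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric VPN problem, one reserves capacity in an undirected graph with nonnegative edge costs and fixes a single path for each pair of terminals. Every symmetric demand matrix that obeys given bounds on its row sums must be routable along these paths. Goyal, Olver and Shepherd [2013] proved the *VPN Conjecture*: some minimum cost solution is a shortest path tree directed to a single hub.

We give a simpler proof, which works directly with arbitrary nonnegative bounds. It keeps the averaging argument of Grandoni et al. [2008] and a parity observation of Goyal et al. The path-packing theorem at the center of the known proofs is replaced by the greedy construction of one spanning tree. The argument is self-contained and uses no max-flow min-cut theorem, uncrossing, or Gomory–Hu trees.

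*Key Words and Phrases:* Network design, hose model, oblivious routing, primal-dual method

## 1. INTRODUCTION

Capacity in a communication network is usually reserved before the traffic is known. Robust network design [Ben-Ameur and Kerivin 2005] deals with this by prescribing a set of possible demand matrices and asking for the cheapest reservation that serves all of them. Under *oblivious* routing, the route between two terminals is also fixed in advance. This article concerns the best known problem of this kind, in which each route is a single path and only the total traffic at each terminal is constrained.

### 1.1. The VPN Problem

The *hose model* is due to Fingerhut et al. [1997] and Duffield et al. [1999]. An instance of its symmetric version has a finite undirected graph $G=(V,E)$, edge costs $c(e)\ge 0$, a set $W\subseteq V$ of terminals, and a *marginal* $b_i\ge 0$ for each $i\in W$. A *hose matrix* is a symmetric nonnegative matrix $D$, indexed by $W$, with $\sum_j D_{ij}\le b_i$ for every $i$.

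A *routing template* specifies a simple $i$-$j$ path $P_{ij}=P_{ji}$ for each pair of terminals. A *VPN* is a template together with capacities $u$ such that

$$
u(e)\ \ge \sum_{\{i,j\}:\,e\in P_{ij}} D_{ij}\qquad\text{for every edge $e$ and every hose matrix $D$.}\tag{1}
$$

Its cost is $\sum_e c(e)u(e)$. We assume that the terminals lie in one component of $G$, since otherwise there is no template.

One way to build a VPN is to choose a node $r$ and a shortest path tree joining the terminals to $r$. Each terminal $i$ reserves $b_i$ units along its path to $r$, these reservations are added, and all pairs are routed within the tree. The result is the *VPN tree* for $r$.

Fingerhut et al. [1997] and Gupta et al. [2001] showed that the best VPN tree costs at most twice the optimum. The conjecture that it is optimal [Italiano et al. 2006] was verified for rings by Hurkens et al. [2007], and again by Grandoni et al. [2008]. Goyal et al. [2013] then proved it in general.

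### 1.2. Contributions of This Article

We give a new proof of their theorem.

**THEOREM 1.1** [Goyal et al. 2013]. *For every undirected graph with nonnegative edge costs and nonnegative marginals, the symmetric single-path VPN problem has a minimum cost solution that is a VPN tree for some node $r\in V$.*

The original proof first reduces to unit marginals. It then uses the averaging argument of Grandoni et al. [2008] to pass to the paths ending at one terminal, and converts these paths into $T$-joins. Its main step is a packing theorem: the disjoint union of the $T$-joins contains edge-disjoint paths from all terminals to one node.

Goyal et al. present two proofs of that step, both based on the max-flow min-cut theorem. One uses an induction over intersections of minimum cuts, with inclusion-exclusion and uncrossing. The other, due to Sebő, uses a Gomory–Hu tree and is the simplest proof we know of.

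Our proof needs no packing theorem. It compares two bounds on cuts. Write $b(V\setminus S)$ for the total marginal outside a node set $S$.

- After averaging, *every partition* of $V$ has a class $S$ whose cut has capacity *at least* $b(V\setminus S)$.
- Routing in a spanning tree needs capacity *at most* $b(V\setminus S)$ on the cut of *every subtree* $S$.

We grow a spanning tree greedily, each time extending a component supplied by the first bound. That component is a subtree of the final tree, so the second bound applies to it as well. Adding up these comparisons shows that the tree is no more expensive than the given VPN.

The earlier proofs seek a hub that satisfies all cut constraints at once, and so must control cuts that cross. Here the costs select just $|V|-1$ cuts, which never cross, and the hub is read off from the tree at the end. The reduction to unit marginals and the $T$-join multigraph also become unnecessary.

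### 1.3. Further Related Work

*Sources of the Argument.* Lemma 2.1 is a weighted form of the lemma of Grandoni et al. [2008], who extended an argument of Gupta et al. [2001]. The heavy edges and parity count in Lemma 2.2 come from Goyal et al. [2013, Section 2.3 and Lemma 2.13]; we recast them as a statement about partitions. Lemma 2.5 is the classical centroid argument, and the fact that a best tree solution is a VPN tree is due to Gupta et al. [2001]. We include proofs of all three lemmas. The new step is Theorem 2.3.

*Primal-Dual Methods.* Lowering the costs on a cut until an edge becomes free is a standard device. It appears in the branching algorithm of Edmonds [1967] and in the forest algorithms of Agrawal et al. [1995] and Goemans and Williamson [1995]. The last of these grows odd components to approximate minimum $T$-joins. Our accounting is that of the local-ratio method [Bar-Yehuda and Even 1985]. We are not aware of an earlier use of these methods to prove Theorem 1.1.

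*Extensions.* Fiorini et al. [2010] deduce from the work of Goyal et al. that tree solutions remain optimal for nondecreasing concave capacity costs. Olver [2016] studies a generalization in which the demands are those routable on a given capacitated tree.

## 2. PROOF OF THE VPN CONJECTURE

### 2.1. Definitions and Notation

We discard the components without terminals, so $G$ is connected. Set $b_v=0$ for $v\notin W$, and call $b(S):=\sum_{v\in S}b_v$ the *weight* of $S\subseteq V$. The theorem is trivial if $b(V)=0$. Otherwise we scale the marginals and capacities so that

$$b(V)=1.$$

Paths and trees are identified with their edge sets, and $P_{ii}:=\emptyset$. The set of edges with exactly one end in $S$ is $\delta(S)$, and $\Delta$ denotes symmetric difference. For $z\in\mathbb R^E$ and $A\subseteq E$, we write $z(A):=\sum_{e\in A}z(e)$ and $c\cdot z:=\sum_{e\in E}c(e)z(e)$.

The VPN tree for $r$ costs

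$$C_{\rm SP}(r):=\sum_{i\in W}b_i\,SP(i,r),$$

where $SP$ is shortest path distance with respect to $c$.

This solution does satisfy (1). If $e$ is on the tree path between $i$ and $j$, then exactly one of these two terminals uses $e$ to reach $r$, and we charge $D_{ij}$ to that terminal. Each terminal is charged at most its marginal, which is what it reserved on $e$.

It therefore suffices to fix an arbitrary VPN, with paths $P_{ij}$ and capacities $u$, and to find a node $r$ with $C_{\rm SP}(r)\le c\cdot u$.

### 2.2. Pyramidal Routing

For a terminal $t$ and an edge $e$, define

$$
\ell_t(e):=b(\{i\in W: e\in P_{it}\}),\qquad y_t(e):=\min\{\ell_t(e),\,1-\ell_t(e)\}.
$$

The vector $y_t$ is the *pyramidal* capacity of the paths ending at $t$. The capacities $u$ dominate an average of these vectors.

**LEMMA 2.1** [Grandoni et al. 2008]. *For every edge $e$, we have $u(e)\ge\sum_{t\in W}b_t\,y_t(e)$.*

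PROOF. Fix $e$ and omit it from the notation. Write $i\sim j$ if $e\in P_{ij}$, so that $\ell_i=\sum_{j\sim i}b_j$. Since $0\le y_i\le \ell_i$, we can choose $\theta_i\in[0,1]$ with $\theta_i\ell_i=y_i$. Put

$$
D_{ij}:=\begin{cases} b_ib_j(\theta_i+\theta_j)&\text{if } i\sim j,\\ 0&\text{otherwise.}\end{cases}
$$

This is a hose matrix, because it is symmetric and nonnegative and

$$
\sum_j D_{ij}\le b_i(\theta_i+1)\ell_i=b_i(y_i+\ell_i)\le b_i .
$$

Hence (1) gives

$$
u(e)\ge\sum_{\{i,j\}:\,i\sim j}b_ib_j(\theta_i+\theta_j)=\sum_i b_i\theta_i\ell_i=\sum_i b_iy_i.\qquad\square
$$

### 2.3. A Partition Condition

Say that $y\in\mathbb R_+^E$ satisfies the *partition condition* if every partition of $V$ has a class $S$ with

$$
y(\delta(S))\ \ge\ b(V\setminus S).\tag{2}
$$

**LEMMA 2.2.** *For every terminal $t$, the vector $y_t$ satisfies the partition condition.*

PROOF. Let $H:=\{e:\ell_t(e)>1/2\}$ be the set of *heavy* edges. Both for $e\in H$ and for $e\notin H$, the definition of $y_t$ says that

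$$
y_t(e)=b(\{i\in W: e\in P_{it}\,\Delta\, H\}).\tag{3}
$$

Given a partition, sum the quantity $|H\cap\delta(S)|+|\{t\}\cap S|$ over its classes $S$. Each edge of $H$ contributes $0$ or $2$, and $t$ contributes $1$. So the quantity is odd for some class $S$.

For a terminal $i\notin S$, on the other hand, $|P_{it}\cap\delta(S)|+|\{t\}\cap S|$ is even, since $P_{it}$ starts outside $S$ and ends at $t$. Thus $P_{it}$ and $H$ differ on some edge of $\delta(S)$. By (3), each such terminal contributes at least $b_i$ to $y_t(\delta(S))$, which proves (2). $\square$

### 2.4. A Spanning Tree Inequality

Let $F$ be a spanning tree of $G$. Deleting an edge $e\in F$ splits $V$ into two *sides*. Let $x_F(e)$ be the smaller of their two weights, and let $x_F(e):=0$ for $e\notin F$. The following theorem is the heart of the proof.

**THEOREM 2.3.** *If $y\in\mathbb R_+^E$ satisfies the partition condition, then $c\cdot x_F\le c\cdot y$ for some spanning tree $F$.*

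We first observe that trees satisfy the reverse of (2).

**LEMMA 2.4.** *If $S$ is the node set of a subtree of $F$, then $x_F(\delta(S))\le b(V\setminus S)$.*

PROOF. For each edge $e\in F\cap\delta(S)$, take the side of $e$ that avoids $S$. Its weight is at least $x_F(e)$, and these sides partition $V\setminus S$. $\square$

PROOF OF THEOREM 2.3. Start with $F:=\emptyset$ and reduced costs $\bar c:=c$. For $k=1,\dots,|V|-1$, do the following.

1. Apply the partition condition to the components of the forest $(V,F)$, obtaining a component $S_k$ that satisfies (2).
2. Add to $F$ an edge of $\delta(S_k)$ with least reduced cost, and call this cost $\varepsilon_k$.
3. Subtract $\varepsilon_k$ from the reduced cost of every edge of $\delta(S_k)$.

Step 2 is possible because $G$ is connected and the forest is not yet connected. Throughout, $\bar c$ is nonnegative and vanishes on $F$: the new edge drops to zero, and no earlier edge of $F$ lies in $\delta(S_k)$.

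At the end, $F$ is a spanning tree, each $S_k$ is the node set of a subtree of $F$, and

$$
c(e)=\bar c(e)+\sum_{k:\,e\in\delta(S_k)}\varepsilon_k\qquad\text{for all } e\in E.
$$

Using in turn $\bar c\cdot x_F=0$, Lemma 2.4, inequality (2), and $\bar c\cdot y\ge0$, we obtain

$$
c\cdot x_F=\sum_k\varepsilon_k\,x_F(\delta(S_k))
\le\sum_k\varepsilon_k\,b(V\setminus S_k)
\le\sum_k\varepsilon_k\,y(\delta(S_k))
\le c\cdot y.\qquad\square
$$

### 2.5. Choosing the Hub

**LEMMA 2.5.** *For every spanning tree $F$, there is a node $r$ with $C_{\rm SP}(r)\le c\cdot x_F$.*

PROOF. Direct each edge of $F$ toward a side of weight at least $1/2$. There are fewer edges than nodes, so some node $r$ has no outgoing edge. Every component of $F-r$ then has weight at most $1/2$.

For any $e\in F$, the side that avoids $r$ lies within one of these components, so its weight is $x_F(e)$. This side consists of the nodes $i$ whose tree path $F[i,r]$ contains $e$. Therefore

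$$
c\cdot x_F=\sum_{i\in W}b_i\,c(F[i,r])\ge C_{\rm SP}(r).\qquad\square
$$

PROOF OF THEOREM 1.1. By Lemma 2.1, $c\cdot u\ge\sum_t b_t\,(c\cdot y_t)$. The marginals sum to one, so $c\cdot y_t\le c\cdot u$ for some terminal $t$. By Lemma 2.2, we may apply Theorem 2.3 to $y_t$, obtaining a spanning tree $F$. Lemma 2.5 then gives a node $r$ with

$$
C_{\rm SP}(r)\le c\cdot x_F\le c\cdot y_t\le c\cdot u .
$$

The VPN was arbitrary, so the cheapest VPN tree is optimal. $\square$

## 3. CONCLUSION

The proof shows that the packing theorem of Goyal et al. [2013, Theorem 2.12] can be bypassed. That theorem is of independent interest, and we have not reproved it.

Their $T$-join inequality (Theorem 2.11 there) does follow at once. Let $T\subseteq V$ have odd size, let $M_i$ be a $(T\Delta\{i\})$-join for each terminal $i$, and put $y(e):=b(\{i:e\in M_i\})$. Every partition has a class $S$ with $|S\cap T|$ odd, and $M_i$ meets $\delta(S)$ whenever $i\notin S$. So $y$ satisfies the partition condition, and Theorem 2.3 and Lemma 2.5 give $\sum_i b_i\,c(M_i)\ge\min_r C_{\rm SP}(r)$.

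Lemma 2.2 counts the edges of a path modulo two, and so does not apply to fractional routes. Some such obstacle is unavoidable, since the multipath version of Theorem 1.1 is false [Goyal et al. 2013, Section 3].

It would be interesting to know whether a partition condition and a greedy construction can also be found for the Generalized VPN Conjecture [Goyal et al. 2013; Olver 2016], in which the single hub is replaced by a hierarchy of hubs.
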